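# A short proof of the total variation error bound for mixed-integer recourse models with conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Beesten (2017) constructed a convex approximation of two-stage mixed-integer recourse models with conditional value-at-risk and bounded its error, uniformly, by the total variations of the conditional densities of the random right-hand side. The result assumes an integer recourse matrix, a finite second-stage value function, and a right-hand side with a density and a finite mean. All other data are deterministic. We give a short, self-contained proof for the same approximation under the same assumptions, with an explicit constant. Division with remainder gives an exact min-max formula for the value function. The formula shows that the approximation error, averaged over one period, is at most a sum of second differences of the approximation itself. Two applications of a translation inequality then give the bound.

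**Key words:** stochastic programming, conditional value-at-risk, mixed-integer recourse, convex approximations, total variation

## 1 Introduction.

A planner who commits to a decision before demand is known may later have to correct it in whole units, such as batches or vehicles. If the planner is also wary of rare but expensive outcomes, a natural model combines integer recourse actions with a risk measure. Such models are generally not convex, and it is useful to know how much is lost by solving a convex model instead.

The model of interest is $\min_{x\in X}\{cx+Q^\rho_\beta(x)\}$, where $X\subseteq\mathbb R^{n_1}$, $\rho\ge 0$, $\beta\in(0,1)$, and
$$Q^\rho_\beta(x):=\mathbb E[v(\omega-Tx)]+\rho\,\mathrm{CVaR}_\beta[v(\omega-Tx)].$$
Only the vector $\omega$ is random. The second-stage value function is
$$v(s):=\min\{qy: Wy=s,\ y\in Y\},\qquad s\in\mathbb R^m,$$
with $Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$ and $n:=n_2+n_3$. In the form due to Rockafellar and Uryasev (2002), the conditional value-at-risk (CVaR) above is $\min_{\alpha\in\mathbb R}\{\alpha+\bar Q_\beta(x,\alpha)\}$, where
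$$\bar Q_\beta(x,\alpha):=\tfrac1\beta\,\mathbb E[\bar v_\alpha(\omega-Tx)],\qquad \bar v_\alpha(s):=(v(s)-\alpha)^+ .$$
See Schultz and Tiedemann (2006) for structural properties of this model.

Error bounds for convex approximations were first obtained in the risk-neutral case. Klein Haneveld et al. (2006) treat simple integer recourse, Romeijnders, van der Vlerk et al. (2016) totally unimodular recourse, and Romeijnders, Schultz et al. (2016) general mixed-integer recourse. The main theorem of van Beesten (2017, Theorem 1) extends the last of these results to $\bar Q_\beta$, uniformly in $x$ and $\alpha$; see also the subsequent article by van Beesten and Romeijnders (2020). Later work covers other approximations (van der Laan and Romeijnders, 2021) and random costs (van Beesten and Romeijnders, 2022). Kryeziu (2026) bounds the expectation of a general approximation error on a box, with an additional term if the averages of the error along coordinate lines do not vanish.

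The proofs of the general mixed-integer bound known to us follow the route of Romeijnders, Schultz et al. (2016). Gomory relaxations show that $v$ is linear plus periodic deep inside each basis cone. The cones are shifted until the approximation has a matching form, and the rest of the space is covered by hyperslices. A total variation bound for periodic functions on convex sets handles the cones. A probability bound and a proximity theorem (Cook et al., 1986) handle the hyperslices. For CVaR, the cones are divided further in a way that depends on $\alpha$.

Our contribution is a proof of the full theorem that needs no such decomposition and imports none of these results. It uses linear programming duality and three short steps: a translation inequality (Lemma 1), a formula for $v$ that holds everywhere (Proposition 1), and a pointwise bound on the averaged error (Proposition 2).

Several ingredients have precedents. The approximation is van Beesten's, and Lemma 1 is a standard property of functions of bounded variation. Reducing variables modulo a determinant goes back to Gomory (1969). Proposition 1 is an elementary relative of the value function representations of Blair and Jeroslow (1977) and Blair (1995), and of the results on convexity along residue classes of Eisenbrand and Rothvoss (2026) and Ligthart (2026). Smoothing by a uniform perturbation is familiar from simple integer recourse (Klein Haneveld et al., 2006; van Beesten et al., 2022). To our knowledge, the new step is the bound by second differences in Proposition 2.

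Section 2 proves the translation inequality. Section 3 defines the approximation and proves the error bound. Section 4 compares the argument with the original one.

As in van Beesten (2017), $W$ is an integer matrix, $\omega$ has a joint density $f$, and the following assumptions are in force.

(i) Complete recourse: $v(s)<+\infty$ for all $s\in\mathbb R^m$.

(ii) Sufficiently expensive recourse: $v(s)>-\infty$ for all $s\in\mathbb R^m$.

(iii) Finite mean: $\mathbb E\|\omega\|_2<\infty$.

## 2 Preliminaries: translations and total variation.

The total variation of the density enters the proof only through its control of translations.

**Definition 1** The total variation of $\varphi:\mathbb R\to\mathbb R$ is $|\Delta|\varphi:=\sup\sum_{j=1}^N|\varphi(t_{j+1})-\varphi(t_j)|$, the supremum being over all finite sequences $t_1<\dots<t_{N+1}$. Let $f_i(\cdot|\omega_{-i})$ be the conditional density of $\omega_i$ given the other components of $\omega$. We write $f\in\mathcal H^m$ if all these conditional densities have finite total variation, and we put
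$$\theta_i:=\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big],\qquad \theta:=\sum_{i=1}^m\theta_i .$$

We take $f\in\mathcal H^m$ and $\theta<\infty$ from now on, since an infinite error bound needs no proof. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$.

**Lemma 1** *For every bounded Borel function $g:\mathbb R^m\to\mathbb R$ and every $z\in\mathbb R^m$,*
$$\big|\mathbb E[g(\omega+z)-g(\omega)]\big|\le\|g\|_\infty\sum_{i=1}^m|z_i|\,\theta_i .$$

**Proof.** For a one-dimensional density $\varphi$ and $b>0$,
$$\int_{\mathbb R}|\varphi(t\pm b)-\varphi(t)|\,dt=\int_0^b\sum_{j\in\mathbb Z}\big|\varphi(t+(j+1)b)-\varphi(t+jb)\big|\,dt\le b\,|\Delta|\varphi .$$
Conditioning on $\omega_{-i}$ and taking $\varphi=f_i(\cdot|\omega_{-i})$ proves the claim for $z=z_ie_i$. For general $z$, shift one coordinate at a time and apply this case to translates of $g$. $\square$

## 3 The error bound for general mixed-integer CVaR models.

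We first derive the formula for $v$ and use it to define the approximation. We then bound the error, first averaged over one period and then in expectation.

### 3.1 A min-max formula for $v$.

Let $v^{LP}(s):=\min\{qy:Wy=s,\ y\in\mathbb R^n_+\}$. By (i), this linear program is always feasible, so $W$ has rank $m$. It is also bounded. Otherwise, as $W$ is integer, there would be an integer $y\ge0$ with $Wy=0$ and $qy<0$, contradicting (ii).

A basis matrix $B$ of $W$ is dual feasible if the row vector $\lambda=q_BB^{-1}$ satisfies $\lambda W\le q$. Let $\mathcal V$ be the finite set of these vectors $\lambda$. By linear programming duality,
$$v^{LP}(s)=\max_{\lambda\in\mathcal V}\lambda s,\tag{1}$$
and some dual feasible $B$ gives an optimal solution with basic part $B^{-1}s$. Let $p$ be the least common multiple of $|\det B|$ over all dual feasible $B$. By Cramer's rule, this optimal solution is integer whenever $s\in p\mathbb Z^m$.

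We call a map on $\mathbb R^m$ *periodic* if it is invariant under translations by $p\mathbb Z^m$. The compact set
$$F(s):=\{y\in Y\cap[0,p]^n:\ s-Wy\in p\mathbb Z^m\}$$
is periodic in $s$.

**Proposition 1** *For every $s\in\mathbb R^m$, the set $F(s)$ is nonempty and*
$$v(s)=\min_{y\in F(s)}\big\{qy+v^{LP}(s-Wy)\big\}=\min_{y\in F(s)}\ \max_{\lambda\in\mathcal V}\big\{\lambda s+(q-\lambda W)y\big\}.\tag{2}$$

**Proof.** Let $y'\in Y$ be any solution of $Wy'=s$; one exists by (i). Divide each component by $p$ with remainder, so that $y'=y+pz$ with $z\in\mathbb Z^n_+$ and $y\in Y\cap[0,p)^n$. Then $s-Wy=W(pz)$, so $y\in F(s)$ and $qy'\ge qy+v^{LP}(s-Wy)$.

Conversely, if $y\in F(s)$, then the linear program with right-hand side $s-Wy$ has an integer optimal solution. Adding it to $y$ gives a feasible solution for $v(s)$ of cost $qy+v^{LP}(s-Wy)$. This proves the first equality, and the second is (1). $\square$

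### 3.2 The convex approximation.

For $\lambda\in\mathcal V$, define the periodic function
$$\psi_\lambda(s):=\min_{y\in F(s)}(q-\lambda W)y\ \ge 0 .$$
Since $F$ has a closed graph and values in a fixed compact set, $\psi_\lambda$ and $v$ are lower semicontinuous, hence Borel. Let $U$ be uniform on $[0,p]^m$ and independent of $\omega$. Every bounded periodic Borel function $g$ satisfies $\mathbb E[g(s+U)]=\mathbb E[g(U)]$ for all $s$.

**Definition 2** For $\alpha\in\mathbb R$ and $\lambda\in\mathcal V$, let
$$\Gamma^\lambda_\alpha:=\begin{cases}\mathbb E[\psi_\lambda(U)],&\lambda\ne0,\\ \mathbb E[(\psi_0(U)-\alpha)^+]+\alpha,&\lambda=0.\end{cases}$$
The approximations of $\bar v_\alpha$ and $\bar Q_\beta$ are
$$\hat v_\alpha(s):=\max_{\lambda\in\mathcal V}\big(\lambda s+\Gamma^\lambda_\alpha-\alpha\big)^+,\qquad \hat Q_\beta(x,\alpha):=\tfrac1\beta\,\mathbb E[\hat v_\alpha(\omega-Tx)].$$

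Each $\Gamma^\lambda_\alpha$ is convex in $\alpha$, so $\hat v_\alpha(s)$ is convex in $(s,\alpha)$ and $\hat Q_\beta$ is convex in $(x,\alpha)$. These are exactly the functions of van Beesten (2017, Definitions 5 and 8). Remark 1 below matches the two notations.

### 3.3 The error averaged over one period.

Put $\mathcal V_0:=\mathcal V\cup\{0\}$. Let $\delta>0$ be the smallest $\|\cdot\|_\infty$-distance between distinct elements of $\mathcal V_0$, with $\delta:=1$ if $\mathcal V_0=\{0\}$. Define
$$r:=p\max_{\lambda\in\mathcal V}\|q-\lambda W\|_1,\qquad L:=\max_{\lambda\in\mathcal V}\|\lambda\|_\infty,\qquad \tau:=mp+\frac{3r}{\delta}.$$
These constants depend only on $q$ and $W$.

The idea of the next result is that near a kink of $\hat v_\alpha$ its second differences exceed the error, while away from the kinks the error averages to zero.

**Proposition 2** *Fix $\alpha\in\mathbb R$ and let $h:=\bar v_\alpha-\hat v_\alpha$. Then $\|h\|_\infty\le r$, and for every $s\in\mathbb R^m$,*
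$$\big|\mathbb E[h(s+U)]\big|\le D(s):=\sum_{i=1}^m\big(\hat v_\alpha(s+\tau e_i)-2\hat v_\alpha(s)+\hat v_\alpha(s-\tau e_i)\big).\tag{3}$$

**Proof.** We absorb the positive part into a piece of slope zero. For $\lambda\in\mathcal V_0$ and $y\in[0,p]^n$, let
$$a_\lambda(y):=\begin{cases}(q-\lambda W)y-\alpha,&\lambda\neq0,\\ (qy-\alpha)^+,&\lambda=0\in\mathcal V,\\ 0,&\lambda=0\notin\mathcal V.\end{cases}$$
Put $\phi_\lambda(t):=\min_{y\in F(t)}a_\lambda(y)$ and $\ell_\lambda(t):=\lambda t+\mathbb E[\phi_\lambda(U)]$. Since $(\cdot-\alpha)^+$ is nondecreasing, it commutes with minima and maxima. Thus (2) and Definition 2 read
$$\bar v_\alpha(t)=\min_{y\in F(t)}\ \max_{\lambda\in\mathcal V_0}\{\lambda t+a_\lambda(y)\},\qquad \hat v_\alpha(t)=\max_{\lambda\in\mathcal V_0}\ell_\lambda(t).\tag{4}$$
The values of $a_\lambda$ lie in an interval of length $r$, which therefore also contains $\mathbb E[\phi_\lambda(U)]$. Hence
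$$|\lambda t+a_\lambda(y)-\ell_\lambda(t)|\le r\qquad\text{for all }\lambda,\ t,\ y.\tag{5}$$
Together, (4) and (5) give $\|h\|_\infty\le r$. In particular, (3) holds if $D(s)\ge r$.

Suppose that $D(s)<r$, and choose $\lambda\in\mathcal V_0$ with $\hat v_\alpha(s)=\ell_\lambda(s)$. For any other $\mu\in\mathcal V_0$, let $d:=\|\mu-\lambda\|_\infty\ge\delta$, and choose $e\in\{\pm e_1,\dots,\pm e_m\}$ with $(\mu-\lambda)e=d$. Each summand of $D(s)$ is nonnegative by convexity, so
$$r>D(s)\ge\ell_\mu(s+\tau e)-2\ell_\lambda(s)+\ell_\lambda(s-\tau e)=\tau d-\big(\ell_\lambda(s)-\ell_\mu(s)\big).$$
For all $t\in s+[0,p]^m$, it follows that
$$\ell_\lambda(t)-\ell_\mu(t)\ge\tau d-r-mpd=\frac{3rd}{\delta}-r\ge2r .$$
By (5), both maxima in (4) are then attained at $\lambda$, for every $y$ and every $t$ in this cube. So $h(t)=\phi_\lambda(t)-\mathbb E[\phi_\lambda(U)]$ on the cube. As $\phi_\lambda$ is periodic, $\mathbb E[h(s+U)]=0\le D(s)$. $\square$

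### 3.4 The total variation error bound.

Averaging and taking second differences both consist of translations, so Lemma 1 applies to each.

**Theorem 1** (van Beesten, 2017, Theorem 1, with an explicit constant) *Let $W$ be integer and let (i) and (ii) hold. Put $C:=\frac12rp+L\tau^2$, which depends only on $q$ and $W$. Then, for every $\beta\in(0,1)$ and every random vector $\omega$ with finite mean and density $f\in\mathcal H^m$,*
$$\sup_{x\in\mathbb R^{n_1},\,\alpha\in\mathbb R}\big|\bar Q_\beta(x,\alpha)-\hat Q_\beta(x,\alpha)\big|\le\frac{C}{\beta}\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big].$$

**Proof.** Fix $x$ and $\alpha$, let $h$ and $D$ be as in Proposition 2, and put $\xi:=\omega-Tx$. Lemma 1 also holds for $\xi$, because the shift can be absorbed into $g$. Conditioning on $U$, and using $\|h\|_\infty\le r$ and $\mathbb E[U_i]=p/2$, gives
$$\big|\mathbb E[h(\xi)]-\mathbb E[h(\xi+U)]\big|\le\tfrac12rp\,\theta .$$
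The function $g_i(s):=\hat v_\alpha(s)-\hat v_\alpha(s-\tau e_i)$ satisfies $\|g_i\|_\infty\le L\tau$. Hence (3) and Lemma 1 give
$$\big|\mathbb E[h(\xi+U)]\big|\le\mathbb E[D(\xi)]=\sum_{i=1}^m\mathbb E\big[g_i(\xi+\tau e_i)-g_i(\xi)\big]\le L\tau^2\,\theta .$$
Add the two inequalities and divide by $\beta$. $\square$

The constant $C$ is positive unless $q=0$, in which case the error vanishes. Because the bound is uniform in $\alpha$, it also yields the risk-neutral bound of Romeijnders, Schultz et al. (2016), which is the case $\rho=0$ below.

**Corollary 1** *In the setting of Theorem 1, let $\rho\ge0$ and $\hat v(s):=\max_{\lambda\in\mathcal V}\{\lambda s+\mathbb E[\psi_\lambda(U)]\}$. Then*
$$\hat Q^\rho_\beta(x):=\mathbb E[\hat v(\omega-Tx)]+\rho\inf_{\alpha\in\mathbb R}\{\alpha+\hat Q_\beta(x,\alpha)\}$$
*is convex, and $\|Q^\rho_\beta-\hat Q^\rho_\beta\|_\infty\le(1+\rho/\beta)\,C\theta$.*

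**Proof.** Partial minimization preserves convexity. By Theorem 1, the infimum differs from $\mathrm{CVaR}_\beta[v(\omega-Tx)]$ by at most $C\theta/\beta$. For $\alpha\le0$ we have $\hat v_\alpha=(\hat v-\alpha)^+$, so $\bar v_\alpha-\hat v_\alpha\to v-\hat v$ pointwise as $\alpha\to-\infty$. These differences are bounded by $r$. Theorem 1 and bounded convergence therefore give $|\mathbb E[(v-\hat v)(\omega-Tx)]|\le C\theta$. $\square$

**Remark 1** We verify that Definition 2 is the original approximation. None of the proofs above depends on this remark.

Van Beesten (2017) starts from dual feasible bases $B^1,\dots,B^K$ whose cones $\Lambda^k:=B^k\mathbb R^m_+$ cover $\mathbb R^m$. Write $\lambda^k:=q_{B^k}(B^k)^{-1}$ and $p_k:=|\det B^k|$. Each basis comes with a function $\psi^k$, invariant under translations by $B^k\mathbb Z^m$, such that $v(s)=\lambda^ks+\psi^k(s)$ for all $s\in\Lambda^k$ far enough from the boundary. His approximation is given by the formulas of Definition 2 with $(\lambda^k,\psi^k)$ in place of $(\lambda,\psi_\lambda)$, and with averages over $[0,p_k]^m$. For any such data, the ingredients agree with ours.

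*Averages.* We have $p\mathbb Z^m\subseteq p_k\mathbb Z^m\subseteq B^k\mathbb Z^m$. So $\psi^k$ and $(\psi^k-\alpha)^+$ are periodic, and each has the same average over $[0,p_k]^m$ as over $[0,p]^m$.

*Periodic functions.* On $\Lambda^k$ we have $v^{LP}(t)=\lambda^kt$. Thus (2) gives $v(s)=\lambda^ks+\psi_{\lambda^k}(s)$ whenever $s-W[0,p]^n\subseteq\Lambda^k$. The periodic functions $\psi^k$ and $\psi_{\lambda^k}$ therefore agree on a cube of side $p$ deep inside $\Lambda^k$, and hence everywhere.

*Slopes.* Each $\lambda^k$ lies in $\mathcal V$, and $\lambda^k=0$ if and only if $q_{B^k}=0$. Conversely, let $B$ be dual feasible, let $\mathbf 1$ be the all-ones vector, and choose $k$ with $B\mathbf 1\in\Lambda^k$. Then $\lambda^kB\mathbf 1=v^{LP}(B\mathbf 1)=q_B\mathbf 1$. Since $\lambda^kB\le q_B$, this forces $\lambda^k=q_BB^{-1}$. Hence $\{\lambda^1,\dots,\lambda^K\}=\mathcal V$.

## 4 Discussion.

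We have reproved the general mixed-integer CVaR error bound of van Beesten (2017) from first principles. Three observations shorten the argument. First, the exact formula (2) replaces both the asymptotic periodicity theorem and the proximity theorem. Second, $\alpha$ affects only the intercepts in (4). Proposition 2 uses only the slopes and a bound on the oscillation of the intercepts, so uniformity in $\alpha$ needs no further work. Third, the second differences in (3) are large wherever the error fails to average out. That region therefore never has to be described or covered, and Lemma 1 replaces the separate estimates for periodic functions and for hyperslices.

The constant $C$ contains no sum over bases. However, $p$ and $1/\delta$ can be very large, and we do not claim that $C$ is smaller than the constant in the original proof. We have also not treated the separate, sharper bound for simple integer recourse in van Beesten (2017, Theorem 2). It would be interesting to know whether the averaging argument can be restricted to the tail of the cost distribution, so as to improve the factor $1/\beta$ for general models.

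## References

Blair, C.E. (1995). A closed-form representation of mixed-integer program value functions. *Mathematical Programming* 71, 127–136.

Blair, C.E. and R.G. Jeroslow (1977). The value function of a mixed integer program: I. *Discrete Mathematics* 19, 121–138.

Cook, W., A.M.H. Gerards, A. Schrijver and É. Tardos (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 251–264.

Eisenbrand, F. and T. Rothvoss (2026). A parameterized linear formulation of the integer hull. *Proceedings of SODA 2026*.

Gomory, R.E. (1969). Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications* 2, 451–558.

Klein Haneveld, W.K., L. Stougie and M.H. van der Vlerk (2006). Simple integer recourse models: convexity and convex approximations. *Mathematical Programming* 108, 435–473.

Kryeziu, A. (2026). Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245.

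Ligthart, K. (2026). Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

Rockafellar, R.T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 1443–1471.

Romeijnders, W., R. Schultz, M.H. van der Vlerk and W.K. Klein Haneveld (2016). A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization* 26, 426–447.

Romeijnders, W., M.H. van der Vlerk and W.K. Klein Haneveld (2016). Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming* 157, 3–46.

Schultz, R. and S. Tiedemann (2006). Conditional value-at-risk in stochastic programs with mixed-integer recourse. *Mathematical Programming* 105, 365–386.

van Beesten, R. (2017). *Convex approximations for mixed-integer mean-risk recourse models with conditional value-at-risk.* Thesis, July 2017.

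van Beesten, E.R. and W. Romeijnders (2020). Convex approximations for two-stage mixed-integer mean-risk recourse models with conditional value-at-risk. *Mathematical Programming* 181, 473–507.

van Beesten, E.R. and W. Romeijnders (2022). Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. *Operations Research Letters* 50, 541–547.

van Beesten, E.R., W. Romeijnders and D.P. Morton (2022). Pragmatic distributionally robust optimization for simple integer recourse models. arXiv:2206.13250.

van der Laan, N. and W. Romeijnders (2021). A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Mathematical Programming* 190, 761–794.
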